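# Distribution-Free Predictive Inference under Seasonal Drift of Unknown Onset

Claude

*Autonomous unpublished manuscript*

## Abstract

A seasonal environment rewards calibration on distant data, while a recent change of regime punishes it. We determine how well one procedure can handle both situations when neither the seasonal pattern nor its onset is known. We consider independent calibration batches of equal size, continuous score distributions, and prediction sets that threshold the score, at fixed coverage and confidence levels. A drift model is any translation-invariant metric bound on the Kolmogorov distances among the last $k$ of $t$ periods.

We construct a family of algorithms, indexed by one curve, such that every procedure is matched by a member of the family on all drift models simultaneously, up to a factor $O(\log t)$ in worst-case coverage error. The resulting frontier reveals a conflict. Keeping the guarantee of adaptive rolling windows rules out any improvement in rate from a long seasonal cycle, even a known one. The logarithmic factor is attained in quasi-polynomial time. For fixed $r$, time $t^{O(r)}$ gives the factor $O(t^{1/r}\log t)$. Among statistical query algorithms, this trade-off is optimal up to constants in the exponents. Finally, the conflict disappears when squared coverage errors are summed over time.

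## 1 Introduction

A prediction set is only as reliable as the data used to calibrate it. Under distribution drift, one must decide which past periods still resemble the present. Han, Huang and Wang (2024) showed that the best rolling window can be found from the data at a logarithmic cost. Their guarantee is local: nothing that happened before the best window affects it. A window, however, cannot use the same season of earlier years while skipping the months in between. They closed by asking how to exploit such structure while remaining protected when it fails to hold. A basic way for it to fail is that the pattern has recently changed. We study that question for arbitrary patterns of recurrence.

**Main contributions.** We work with independent batches of equal size, continuous scores and threshold prediction sets.

1. *The frontier of attainable guarantees.* Up to a logarithmic factor, a procedure's speed of recovery from a change point determines the best error it can have on every other drift model. One algorithm attains all of these errors at once (Theorems 4.1–4.3). Adaptive rolling windows are one point on this frontier. To benefit from a cycle of length $p$, a procedure must accept an error about $\sqrt p$ times larger after a change point.
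2. *The computational cost of reaching it.* Our algorithm comes within a factor $O(t^{1/r}\log t)$ of the frontier in time $t^{O(r)}$, although the benchmark ranges over all subsets of lags. A statistical query lower bound matches this up to constants in the exponents (Theorem 4.4).
3. *Removing the conflict on average.* An online version competes in cumulative squared coverage error with the best lag sets on every time interval (Theorem 5.1).

**Related works.** Barber et al. (2023) analyze conformal prediction with arbitrary weights fixed in advance. Mazzetto and Upfal (2023), Han et al. (2024) and Halkiewicz (2026) select a window from the data. Liang, Ren and Chen (2026) obtain optimal cumulative coverage errors in terms of the number of change points or the total variation. Both quantities grow linearly for a nonconstant periodic sequence.

In Gaussian denoising, Juditsky and Nemirovski (2009) and Harchaoui et al. (2015) adapt to an unknown time-invariant filter $w$ of length $k$. Their pointwise bounds lose a power of $\sqrt k\|w\|_2$, which is large when the useful lags are sparse. Ostrovskii (2024) obtains near-optimal mean squared errors under an unknown linear recurrence. Christie and Aston (2024) adapt to unknown symmetries in regression. These works do not describe which guarantees are jointly attainable when the onset is also unknown.

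Several of our tools are borrowed. Within a window we use the comparison rule of Goldenshluger and Lepski (2008, 2011), and across windows a variant of the method of Lepski (1990). Our statistical lower bound is a two-class argument in the tradition of Brown and Low (1996) and Cai and Low (2005). The principle that sumsets contain large subsets with short descriptions appears in Szemerédi and Vu (2006) and Alon and Pham (2025). We prove the version we need directly. The online algorithm combines defensive forecasting (Vovk et al., 2005), the multiplicative update of Cesa-Bianchi et al. (2007), and restarts (Hazan and Seshadhri, 2009).

**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The supremum norm is $\|\cdot\|$, convolution is $*$, and $\mu_S$ is the uniform distribution on a finite set $S$. For the miscoverage level $\alpha\in(0,1)$, put $\gamma=1-\alpha$ and $v=\alpha(1-\alpha)$.

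**Outline.** Section 2 states the problem and Section 3 develops the algorithm. Section 4 gives the guarantees and lower bounds. Section 5 treats the online setting, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 2 Problem setup

### 2.1 Predictive inference and quantile estimation

Fix $t\ge2$. In period $j\in[t]$ we observe $B$ calibration points from a distribution $\mathcal P_j$. A conformity score $s(x,y)$ has been trained on separate data and is treated as fixed. Let $F_j$ be its CDF under $\mathcal P_j$, and let $\widehat F_j$ be the empirical CDF of the scores in period $j$.

**Assumption 2.1.** All scores are independent, and $F_1,\dots,F_t$ are continuous.

This assumption holds throughout. Our upper bounds also hold for unequal batches, with $B$ the smallest size.

A *procedure* $\pi$ is a possibly randomized map from the scores to a threshold $\widehat q$. Given the calibration data and $\widehat q$, the set $\{y:s(x,y)\le\widehat q\}$ covers a new point from $\mathcal P_t$ with probability $F_t(\widehat q)$. As in Han et al. (2024), the loss is $|F_t(\widehat q)-\gamma|$.

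### 2.2 Drift models

**Definition 2.1.** A *modulus* is an even, subadditive function $\omega:\mathbb Z\to[0,\infty)$ with $\omega(0)=0$. For $k\in[t]$, the *drift model* $\mathcal F(k,\omega)$ consists of all sequences such that
$$\|F_i-F_j\|\le\omega(i-j)\qquad\text{for all } i,j\in\{t-k+1,\dots,t\}.$$

Earlier periods are unrestricted. The modulus $\omega=0$ describes a change point $k$ periods ago, and $\omega(a)=\Delta|a|$ describes bounded drift. The modulus $\omega_p(a)=\mathbf 1\{p\nmid a\}$ describes an arbitrary cycle of length $p$. Sums of moduli are moduli, so several cycles and a slow trend can be combined.

Define
$$R(k,\omega)=\min_{\emptyset\ne A\subseteq\{0,\dots,k-1\}}\Big\{\max_{a\in A}\omega(a)+\frac1{\sqrt{B|A|}}\Big\}.$$
This is the minimax rate when $k$ and $\omega$ are known, by (1) and Theorem 4.2 below.

Fix $\delta\in(0,1/4]$. Let $\mathrm{Err}(\pi;k,\omega)$ be the smallest $e$ such that $\mathbb P(|F_t(\widehat q)-\gamma|\le e)\ge1-\delta$ for every sequence in $\mathcal F(k,\omega)$. We call $k\mapsto\mathrm{Err}(\pi;k,0)$ the *recovery curve* of $\pi$.

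**Problem 2.1.** Which functions $(k,\omega)\mapsto\mathrm{Err}(\pi;k,\omega)$ can a single procedure attain, and with how much computation?

## 3 Methodology

### 3.1 A bias-variance decomposition for sets of lags

For a probability vector $w$ on the lags, write $\widehat F_w=\sum_aw_a\widehat F_{t-a}$ and $F_w=\sum_aw_aF_{t-a}$. We abbreviate the subscripts $\mu_S$ and $\mu_S*\mu_{S'}$ to $S$ and $S*S'$. The drift at lag $a\in\{0,\dots,k-1\}$ within the last $k$ periods is
$$d_k(a)=\max_{t-k+a<j\le t}\|F_j-F_{j-a}\|,\qquad d_k(A)=\max_{a\in A}d_k(a).$$
By Lemma B.1, a fixed set of lags $A$ satisfies, with probability at least $1-\delta$,
$$\|\widehat F_A-F_t\|\le d_k(A)+\frac{4+\sqrt{\log(1/\delta)/2}}{\sqrt{B|A|}}.\tag{1}$$

With $h_k=\lfloor(k-1)/2\rfloor$, our benchmark for window $k$ is
$$\Phi(k)=\min_{\emptyset\ne A\subseteq\{0,\dots,h_k\}}\Big\{d_k(A)+\frac1{\sqrt{B|A|}}\Big\}.\tag{2}$$
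It is defined for every sequence of distributions. By Lemma B.3, it is at most $2R(k,\omega)$ on $\mathcal F(k,\omega)$, and allowing arbitrary nonnegative weights would improve it by at most a factor of two.

The minimum in (2) is over exponentially many sets. We replace them by a small dictionary. Choose an integer *order* $r$ with $1\le r\le\lceil\log_2t\rceil$, and let $\ell=\lceil t^{1/r}\rceil$. The dictionary $\mathcal S_k$ contains:

- the set $\{0\}$;
- all progressions $\{p,2p,\dots,np\}\subseteq[h_k]$;
- for each $p\in[h_k]$ and $a_1,\dots,a_r\in[p]$, the set
$$\Big\{z\in[p]:\ z\equiv\sum_{i=1}^rc_ia_i\pmod p\ \text{ for some }c\in\{0,\dots,\ell-1\}^r\Big\}.\tag{3}$$

The set (3) is the support of $r$ seasonal moving averages applied in succession and wrapped around a cycle of length $p$. We have $\mathcal S_k\subseteq\mathcal S_t$ and $|\mathcal S_t|\le1+h_t^2+h_t^{r+1}\le t^{r+1}$.

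**Theorem 3.1 (A few seasonal averages suffice).** For every nonempty $A\subseteq[h_k]$, some set $S$ of the form (3) satisfies
$$|S|\ge|A|/\ell\qquad\text{and}\qquad d_k(S)\le2r\ell\,d_k(A).$$

The proof is in Appendix A.1.

### 3.2 Adaptive lag selection with a safeguard

Let
$$L=4+\sqrt{(r+1)\log(t/\delta)},\qquad\psi(S)=\frac L{\sqrt{B|S|}}.$$
If the lags in $S$ nearly preserve the distributions, then averaging over $S$ nearly preserves every other average. This suggests the bias proxy
$$\widehat d_k(S)=\max_{S'\in\mathcal S_k}\Big(\|\widehat F_{S*S'}-\widehat F_{S'}\|-2\psi(S')\Big)_+.$$

The user supplies a *tolerance curve* $\rho_1,\dots,\rho_t\in[0,\infty]$. The number $\rho_k$ limits how far older data may overrule the last $k$ periods.

> **Algorithm 1: Safeguarded lag selection**
>
> **Input:** scores, levels $\alpha$ and $\delta$, order $r$, tolerance curve $\rho$.
>
> 1. For each $k\in[t]$, choose $\widehat S_k\in\arg\min_{S\in\mathcal S_k}\{\widehat d_k(S)+2\psi(S)\}$ and set $M_k=\widehat F_{\widehat S_k}$.
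> 2. Set $G_t=M_t$. For $k=t-1,\dots,1$, let $G_k(x)$ be the projection of $G_{k+1}(x)$ onto $[M_k(x)-\rho_k,\ M_k(x)+\rho_k]$.
>
> **Return** $\widehat q=\inf\{x:G_1(x)\ge\gamma\}$.

All these functions are step functions with jumps at observed scores. After sorting the scores, the algorithm takes $B\,t^{O(r)}$ operations.

## 4 Theoretical analysis

### 4.1 The frontier of attainable guarantees

Define
$$\varepsilon_k=\min_{S\in\mathcal S_k}\{3d_k(S)+5\psi(S)\},\qquad\Lambda=6r\ell+8L\sqrt\ell.$$
Then $\Lambda=O(t^{1/r}\log(t/\delta))$. In particular, $\Lambda=O(\log(t/\delta))$ when $r=\lceil\log_2t\rceil$.

**Theorem 4.1 (Oracle inequality).** For every sequence satisfying Assumption 2.1, we have $\varepsilon_k\le\Lambda\Phi(k)$ for all $k$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$|F_t(\widehat q)-\gamma|\le\min_{k\in[t]}\Big\{2\rho_k+\max_{i\le k}(\varepsilon_i-\rho_i)_+\Big\}.$$

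On $\mathcal F(k,\omega)$, the error is therefore at most
$$2\rho_k+\max_{i\le k}\big(2\Lambda R(i,\omega)-\rho_i\big)_+.\tag{4}$$
The second term charges for short windows that are trusted more than their accuracy warrants. Every procedure pays such a charge.

**Theorem 4.2 (Conflict between recovery and recurrence).** For every procedure $\pi$, every modulus $\omega$ and all $1\le i\le k\le t$,
$$\mathrm{Err}(\pi;i,0)+\mathrm{Err}(\pi;k,\omega)\ge\frac v3R(i,\omega).$$

Up to the factor $\Lambda$, these pairwise conflicts are the only obstruction. This is our main result.

**Theorem 4.3 (Completeness).** Let $\pi$ be any procedure, with no limit on its computation. Run Algorithm 1 with $\rho_i=(6\Lambda/v)\,\mathrm{Err}(\pi;i,0)$. Then, for all $k\in[t]$ and all moduli $\omega$,
$$\mathrm{Err}(\text{Algorithm 1};k,\omega)\le\frac{18\Lambda}v\,\mathrm{Err}(\pi;k,\omega).$$

*Proof.* By Theorem 4.2, $2\Lambda R(i,\omega)-\rho_i\le(6\Lambda/v)\,\mathrm{Err}(\pi;k,\omega)$ for all $i\le k$. Since $\mathcal F(k,0)\subseteq\mathcal F(k,\omega)$, the same quantity bounds $\rho_k$. Substitute both bounds into (4). ∎

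The competitor $\pi$ may be designed around known seasonal patterns. Algorithm 1 is told only its recovery curve.

**Example 4.1 (Rolling windows).** Let $\phi(k)=\max_{t-k<j\le t}\|F_j-F_t\|$. The dictionary $\mathcal S_i$ contains a set of at least $i/4$ lags, namely $[h_i]$, or $\{0\}$ if $i\le2$. Hence $\varepsilon_i\le6\phi(k)+10L/\sqrt{Bi}$ for $i\le k$. With $r=1$ and $\rho_i=10L/\sqrt{Bi}$, the error is at most
$$\min_{k\in[t]}\big\{6\phi(k)+20L/\sqrt{Bk}\big\}.$$
For fixed $\alpha$ and equal batches, this recovers the guarantee of Han et al. (2024).

**Example 4.2 (One cycle).** We have $R(i,\omega_p)=(B\lceil i/p\rceil)^{-1/2}$. For $p\le t$, Theorem 4.2 gives
$$\mathrm{Err}(\pi;p,0)+\mathrm{Err}(\pi;t,\omega_p)\ge\frac v{3\sqrt B}.$$
Suppose that $\pi$ has the guarantee of Example 4.1 and $p\ge(120L/v)^2$, a threshold of order $\log t$. Then the first term is at most $v/(6\sqrt B)$, so the second is at least that large. However many cycles have been observed, and even if $p$ is known, the rate is no better than that of the current batch alone.

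Conversely, $\mathcal S_i$ contains a set of at least $i/(4p)$ multiples of $p$. Taking $r=1$ and $\rho_i=10L\sqrt{P/(Bi)}$ gives error at most $20L\sqrt{P/(Bk)}$ on $\mathcal F(k,\omega_p)$, for all $k$ and all $p\le P$. Inflating the recovery curve by about $\sqrt p$ is thus necessary and sufficient to benefit from the cycle.

**Example 4.3 (Several cycles and a trend).** Let $B=1$, $\Delta\le1$, and
$$\omega(a)=\Delta|a|+\sum_{j=1}^m\operatorname{dist}(a\xi_j,\mathbb Z),$$
with arbitrary real frequencies $\xi_j$. Put $\eta=\max\{k^{-1/(m+2)},\Delta^{1/(m+3)}\}$.

Among the first $n=\min\{k,\lceil\eta/\Delta\rceil\}$ lags, at least $n/\lceil1/\eta\rceil^m$ have their phases in a common cube of side at most $\eta$. Subtracting the smallest of these lags shows that $R(k,\omega)=O_m(\eta)$. A curve $\rho_i=C_m\Lambda i^{-1/(m+2)}$ therefore gives error
$$O_m\big(\Lambda\,(k^{-1/(m+2)}+\Delta^{1/(m+3)})\big).$$
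No knowledge of the frequencies, $\Delta$ or $k$ is needed.

Since $\|F_i-F_j\|\le\mathrm{TV}(\mathcal P_i,\mathcal P_j)$, we also obtain a statement that holds for any score.

**Corollary 4.1.** Suppose that Assumption 2.1 holds and $\mathrm{TV}(\mathcal P_i,\mathcal P_j)\le\omega(i-j)$ over the last $k$ periods. With probability at least $1-\delta$, the training-conditional coverage of $\{y:s(x,y)\le\widehat q\}$ differs from $1-\alpha$ by at most (4).

### 4.2 The computational cost

We use a version of the statistical query model (Kearns, 1998; Feldman et al., 2017) with $B=1$. A *query* consists of $w\in\mathbb R^t$ and measurable functions $f_j:\mathbb R\to[0,1]$. A valid answer is any number within $\|w\|_2$ of $\sum_jw_j\int f_j\,dF_j$. This tolerance is the scale of the sampling error in (1). A query procedure may be adaptive and randomized, and sees only the answers.

**Theorem 4.4 (Query lower bound).** Let $B=1$, and let $r$ be an integer with $16\le r\le(\log_2t)/40$. For every procedure making at most $t^{r/40}$ queries, there are a modulus $\omega$, a sequence in $\mathcal F(t,\omega)$, and a valid way of answering such that, with probability at least $1/3$,
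$$|F_t(\widehat q)-\gamma|\ge\frac v{12}\,t^{1/(40r)}R(t,\omega).$$
The distributions can be taken to have densities bounded by one on $[0,2]$.

On such distributions, Algorithm 1 can itself be run with $t^{O(r)}$ queries. Query each $F_w$, for $w=\mu_S*\mu_{S'}$, on a grid of mesh $1/t$. This gives right-continuous step functions with error at most $2\|w\|_2$, which is all that the proof of Theorem 4.1 needs. Taking $\rho_t=0$ and all other tolerances infinite gives error at most $2\Lambda R(t,\omega)$.

Now fix $\alpha$ and $\delta$, and let $C\log^2t\le\lambda\le t^c$ for suitable constants $C,c>0$. On these distributions, the number of queries needed to guarantee error $\lambda R(t,\omega)$ for all $\omega$ is
$$t^{\Theta(\log t/\log\lambda)}.$$
For the upper bound, take $r=\lceil2\log t/\log\lambda\rceil$. For the lower bound, take $r=\lfloor\log t/(80\log\lambda)\rfloor$. Polynomially many queries thus achieve every factor $t^\eta$ with fixed $\eta>0$, but no factor $t^{o(1)}$.

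## 5 Online predictive inference

Theorem 4.2 concerns one prescribed time. We now show that the conflict does not persist when errors are summed. Consider $T\ge2$ periods with fixed score distributions $F_1,\dots,F_T$ satisfying Assumption 2.1. The threshold $q_t$ must be issued before batch $t$ arrives.

In this section, take $\ell=\lceil T^{1/r}\rceil$ and $L=4+\sqrt{(r+1)\log(2T^2/\delta)}$, and define $\Lambda$ from them as before. For $\sigma\le t$, let $M_{\sigma,t}$ be the output of Step 1 at time $t$ with window $k=t-\sigma+1$ and with $\{0\}$ removed from the dictionary. It uses only periods $\sigma,\dots,t-1$. Let $\Phi^\circ(\sigma,t)$ be the corresponding minimum (2) over nonempty $A\subseteq[h_k]$. When $k\le2$, let $M_{\sigma,t}$ be any fixed CDF and set $\Phi^\circ(\sigma,t)=1$.

> **Algorithm 2: Aggregation over onsets**
>
> For $t=1,\dots,T$:
>
> 1. Set $W_{t,t}=1$. Output the left $\gamma$-quantile $q_t$ of the mixture of $\{M_{\sigma,t}\}_{\sigma\le t}$ with weights proportional to $W_{\sigma,t}$.
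> 2. Choose $\lambda_t\in[0,1]$ so that $m_{\sigma,t}=\lambda_tM_{\sigma,t}(q_t)+(1-\lambda_t)M_{\sigma,t}(q_t-)-\gamma$ satisfies $\sum_\sigma W_{\sigma,t}m_{\sigma,t}=0$.
> 3. Observe $Z_t=\widehat F_t(q_t)-\gamma$, and set $W_{\sigma,t+1}=W_{\sigma,t}(1+m_{\sigma,t}Z_t/4)$.

Step 2 is feasible by the definition of a quantile.

**Theorem 5.1.** With probability at least $1-\delta$, for all $1\le\sigma\le\tau\le T$,
$$\sum_{t=\sigma}^\tau(F_t(q_t)-\gamma)^2\le\sum_{t=\sigma}^\tau\|M_{\sigma,t}-F_t\|^2+8\log\frac{2T^2}\delta\le\Lambda^2\sum_{t=\sigma}^\tau\Phi^\circ(\sigma,t)^2+8\log\frac{2T^2}\delta.$$
On the same event, $\|M_{\sigma,t}-F_t\|\le3d_k(S)+5\psi(S)$ for every $S$ in the dictionary of $M_{\sigma,t}$.

No tolerance curve is needed, and the bound on an interval involves nothing outside it.

**Example 5.1 (Changing cycles).** Let $B=r=1$. Suppose that $[T]$ consists of $J$ unknown segments, periodic with unknown periods $p_1,\dots,p_J$. At position $k$ of segment $j$, the estimate started at that segment has squared error at most $100L^2p_j/k$. This follows as in Example 4.2 when $k>2p_j$, and is trivial otherwise. Summing and applying the Cauchy–Schwarz inequality gives, in polynomial time,
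$$\sum_{t=1}^T|F_t(q_t)-\gamma|=O\Big(\sqrt{T(p_1+\dots+p_J)}\,\log(T/\delta)\Big).$$

## 6 Discussions

At a fixed time, no procedure is best for all drift models. The user must choose how quickly to recover from a change, and this choice determines everything else up to a logarithmic factor.

The results have several limits. Completeness concerns worst-case errors over drift models, for threshold rules, and its dependence on $\alpha$ is not optimized. The models cover slow trends but not their extrapolation with signed weights. The computational lower bound applies to the query model. Algorithm 1 is expensive except for small $r$, and we have not tested it numerically. Extensions to dependent data and to scores trained on the calibration sample remain open here.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

Let $p=\max A$, so that $A$ embeds in $\mathbb Z_p$. For $a\in A$, let $\nu_a$ be the law of $ca \bmod p$, where $c$ is uniform on $\{0,\dots,\ell-1\}$.

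For a probability vector $\mu$ on $\mathbb Z_p$, put $\kappa(z)=\sum_x\mu(x)\mu(x+z)$. Then $\kappa\ge0$, $\sum_z\kappa(z)=1$, $\kappa(0)=\|\mu\|_2^2$, and
$$\|\mu*\nu_a\|_2^2=\frac1{\ell^2}\sum_{c,c'=0}^{\ell-1}\kappa\big((c-c')a\big).$$
Multiplication by an integer $e\ne0$ is at most $|e|$-to-one on $\mathbb Z_p$. Hence the average of $\kappa(ea)$ over $a\in A$ is at most $|e|/|A|$. Since $\sum_{c,c'}|c-c'|\le\ell^3/3$, some $a\in A$ satisfies
$$\|\mu*\nu_a\|_2^2\le\frac{\|\mu\|_2^2}\ell+\frac\ell{3|A|}.$$

Apply this $r$ times, starting from the point mass at zero. We obtain $a_1,\dots,a_r\in A$ with
$$\|\nu_{a_1}*\dots*\nu_{a_r}\|_2^2\le\ell^{-r}+\frac{2\ell}{3|A|}\le\frac\ell{|A|}.$$
Here we used $\ell\ge2$ and $\ell^r\ge t\ge2|A|$. By the Cauchy–Schwarz inequality, the support has at least $|A|/\ell$ points. Its set $S$ of representatives in $[p]$ has the form (3).

Each $z\in S$ equals $\sum_ic_ia_i-np$ for some $-1\le n\le r(\ell-1)$. Since $p\in A$, it is a sum of at most $2r\ell$ elements of $A\cup(-A)$. Lemma B.2 completes the proof. ∎

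### A.2 Proof of Theorem 4.1

*Comparison with the benchmark.* Let $A$ attain (2). If $A=\{0\}$, it belongs to the dictionary. Otherwise apply Theorem 3.1 to $A\setminus\{0\}$, which has at least $|A|/2$ elements. In both cases,
$$\varepsilon_k\le6r\ell\,d_k(A)+5L\sqrt{2\ell/(B|A|)}\le\Lambda\Phi(k).$$

*Concentration.* Apply Lemma B.1 with a union bound over at most $t^{2r+2}$ pairs. With probability at least $1-\delta$, for all $S,S'\in\mathcal S_t$,
$$\|\widehat F_{S*S'}-F_{S*S'}\|\le\frac{L\|\mu_S*\mu_{S'}\|_2}{\sqrt B}\le\min\{\psi(S),\psi(S')\}.\tag{5}$$
Taking $S'=\{0\}$ covers the single averages. We work on this event.

*One window.* Let $S,S'\in\mathcal S_k$. The function $F_{S*S'}-F_{S'}$ is an average of the differences $F_{t-a'-a}-F_{t-a'}$ over $a\in S$ and $a'\in S'$. Both indices lie in the window, because $a+a'\le k-1$. The norm of this function is thus at most $d_k(S)$, and (5) gives $\widehat d_k(S)\le d_k(S)$.

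Write $\widehat S=\widehat S_k$. Since convolution is commutative,
$$\begin{aligned}\|\widehat F_{\widehat S}-\widehat F_S\|&\le\|\widehat F_{\widehat S}-\widehat F_{S*\widehat S}\|+\|\widehat F_{\widehat S*S}-\widehat F_S\|\\&\le\widehat d_k(S)+2\psi(\widehat S)+\widehat d_k(\widehat S)+2\psi(S)\\&\le2\widehat d_k(S)+4\psi(S).\end{aligned}$$
Also $\|\widehat F_S-F_t\|\le d_k(S)+\psi(S)$. Therefore
$$\|M_k-F_t\|\le3d_k(S)+5\psi(S)\quad\text{for all }S\in\mathcal S_k.\tag{6}$$
In other words, $\|M_k-F_t\|\le\varepsilon_k$.

*Combining windows.* Fix $k$ with $\rho_k<\infty$, and let $E=2\rho_k+\max_{i\le k}(\varepsilon_i-\rho_i)_+$. Then $\|G_k-F_t\|\le\rho_k+\varepsilon_k\le E$. For $i<k$, the projection satisfies
$$\min\{G_{i+1},M_i+\rho_i\}\le G_i\le\max\{G_{i+1},M_i-\rho_i\}.$$
Hence $\|G_i-F_t\|\le\max\{\|G_{i+1}-F_t\|,\ \varepsilon_i-\rho_i\}$. By induction, $\|G_1-F_t\|\le E$.

The function $G_1$ is right-continuous, equals zero far to the left, and equals one far to the right. Thus $\widehat q$ is finite and $G_1(\widehat q)\ge\gamma$, which gives $F_t(\widehat q)\ge\gamma-E$. For $x<\widehat q$ we have $F_t(x)<\gamma+E$. Continuity of $F_t$ gives $F_t(\widehat q)\le\gamma+E$. ∎

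### A.3 Proof of Theorem 4.2

We use the distributions $H_\theta$ of Lemma B.4. Let $R=R(i,\omega)\le1$ and $b=vR/2$. Put
$$\theta_j=(b-\omega(t-j))_+.$$
Subadditivity gives $|\theta_j-\theta_{j'}|\le\omega(j-j')$, so the sequence $(H_{\theta_j})_{j\le t}$ lies in $\mathcal F(k,\omega)$. Replacing its last $i$ terms by $H_0$ gives a sequence in $\mathcal F(i,0)$. The current distributions of the two sequences are $H_b$ and $H_0$.

They differ only at the lags in $A=\{0\le a<i:\omega(a)<b\}$. This set contains zero, so $R\le b+(B|A|)^{-1/2}$. Since $b\le R/8$, we get $B|A|\le64/(49R^2)$. The Kullback–Leibler divergence between the two laws of the data is therefore at most
$$B|A|b^2/v\le16v/49<1/8.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Consider the events
$$|H_0(\widehat q)-\gamma|\le\mathrm{Err}(\pi;i,0)\qquad\text{and}\qquad|H_b(\widehat q)-\gamma|\le\mathrm{Err}(\pi;k,\omega).$$
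Each has probability at least $3/4$ under its own sequence, so they intersect. By Lemma B.4, the two errors sum to at least $2b/3=vR/3$. ∎

### A.4 Proof of Theorem 4.4

*Construction.* Put
$$n=\lfloor t^{1/(40r)}\rfloor\ge2,\qquad\eta=n^{-r/2},\qquad N=n^{3r},\qquad K=\lfloor\sqrt t\rfloor.$$
Then $N^3/K\le2t^{-11/40}\le t^{-1/4}$. The box $\mathcal C=\{c\in\mathbb Z^r:\|c\|_\infty<n^2\}$ has at most $N$ points.

Draw $\mathbf a$ uniformly from $[K]^r$. Define the modulus
$$\omega_{\mathbf a}(z)=\min\Big\{1,\ \frac\eta n\inf\{\|c\|_\infty:c\in\mathbb Z^r,\ c\cdot\mathbf a=z\}\Big\},$$
where $\inf\emptyset=\infty$. Let $\theta_j=v(n\eta-\omega_{\mathbf a}(t-j))_+$. The alternative sequence $(H_{\theta_j})$ lies in $\mathcal F(t,\omega_{\mathbf a})$ and ends at $H_b$, where $b=vn\eta\le v/2$. Moreover, $\theta_j>0$ only if $t-j=c\cdot\mathbf a$ for some $c\in\mathcal C$.

The null sequence is constantly $H_0$. It lies in $\mathcal F(t,0)$, and $R(t,0)=t^{-1/2}\le\eta$.

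Call $\mathbf a$ *proper* if the $n^r$ sums $c\cdot\mathbf a$, for $c\in\{0,\dots,n-1\}^r$, are distinct. This fails with probability at most $(2n)^r/K\le t^{-1/4}$. These sums lie between $0$ and $rnK<t$, and $\omega_{\mathbf a}\le\eta$ on them. Hence $R(t,\omega_{\mathbf a})\le2\eta$ for proper $\mathbf a$.

*One query.* Fix a query, normalized so that $\|w\|_2=1$. Its null and alternative values differ by at most $\sum_j|w_j|\theta_j$. Let
$$D=\{0\le z<t:|w_{t-z}|\ge1/N\},$$
so that $|D|\le N^2$. Lags outside $D$ contribute at most $|\mathcal C|\,n\eta/N\le n\eta\le1/2$.

Let $J=\lfloor r/4\rfloor\ge r/5$ and $\mathcal C_D=\{c\in\mathcal C:c\cdot\mathbf a\in D\}$. Any $J$ linearly independent equations in $\mathbf a$ hold together with probability at most $K^{-J}$, since they determine $J$ coordinates from the others. By a union bound, $\mathcal C_D$ contains $J$ linearly independent vectors with probability at most
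$$(N^3/K)^J\le t^{-r/20}.$$

Otherwise $\mathcal C_D$ lies in a subspace of dimension less than $J$. That subspace projects injectively onto some $J$ coordinates, so $|\mathcal C_D|\le(2n^2)^J\le n^{3r/4}$. By the Cauchy–Schwarz inequality, the lags in $D$ then contribute at most
$$n\eta\cdot n^{3r/8}=n^{1-r/8}\le1/2.$$
Thus the null value is a valid answer under the alternative, except with probability at most $t^{-r/20}$.

*All queries.* Run the procedure with exact null answers. Its queries and output are independent of $\mathbf a$. With probability at least $1-t^{-r/40}-t^{-1/4}\ge5/6$, the vector $\mathbf a$ is proper and all these answers are valid under the alternative.

By Lemma B.4, at least one of $|H_0(\widehat q)-\gamma|$ and $|H_b(\widehat q)-\gamma|$ is at least $b/3$ with probability at least $1/2$. In the first case, use the null sequence. In the second case, averaging gives a proper $\mathbf a$ for which, with probability at least $1/3$, all null answers are valid and the error is at least $b/3$. Use this alternative, and answer with the null value whenever it is valid.

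In both cases, $b/3\ge vnR(t,\omega)/6$. Finally, $n\ge t^{1/(40r)}/2$. ∎

### A.5 Proof of Theorem 5.1

With the new value of $L$, the bounds (5) hold at all times with probability at least $1-\delta/2$. On this event, the proof of (6) applies to the dictionaries without $\{0\}$. This proves the last claim. Together with Theorem 3.1, it also gives $\|M_{\sigma,t}-F_t\|\le\Lambda\Phi^\circ(\sigma,t)$.

Let $g_t=F_t(q_t)-\gamma$, the conditional mean of $Z_t$ given the past. Continuity of $F_t$ gives
$$|m_{\sigma,t}-g_t|\le\|M_{\sigma,t}-F_t\|.$$
The weights stay positive, and Step 2 ensures that each update preserves their sum. One unit of weight is added per period, so every weight is at most $T$.

For $|y|\le1/4$ we have $(1+y)^{-1}\le1-y+2y^2$. Writing $m=m_{\sigma,t}$,
$$\mathbb E\Big[\frac1{1+mZ_t/4}\,\Big|\,\text{past}\Big]\le1-\frac{mg_t}4+\frac{m^2}8\le\exp\Big(-\frac{g_t^2-(m-g_t)^2}8\Big).$$
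Hence, for each $\sigma$, the process
$$W_{\sigma,\tau+1}^{-1}\exp\Big(\frac18\sum_{t=\sigma}^\tau\big[g_t^2-(m_{\sigma,t}-g_t)^2\big]\Big)$$
is a nonnegative supermartingale in $\tau$ with initial value one. By Ville's inequality and a union bound, all these processes stay below $2T/\delta$ with probability at least $1-\delta/2$. Take logarithms and use $W_{\sigma,\tau+1}\le T$. ∎

## Appendix B Technical lemmas

**Lemma B.1 (Weighted empirical CDF).** For fixed $w$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,
$$\|\widehat F_w-F_w\|\le\big(4+\sqrt{\log(1/\delta')/2}\big)\|w\|_2/\sqrt B.$$

*Proof.* Write $\widehat F_w(x)=\sum_ic_i\mathbf 1\{u_i\le x\}$, summing over the individual scores. Then $\|c\|_2\le\|w\|_2/\sqrt B$. By symmetrization, the expected deviation is at most $2\,\mathbb E\sup_x|\sum_i\zeta_ic_i\mathbf 1\{u_i\le x\}|$, where the $\zeta_i$ are independent random signs. Given the scores, this supremum is a maximum of partial sums in sorted order. Doob's inequality bounds its mean by $2\|c\|_2$. Changing $u_i$ changes the deviation by at most $|c_i|$, so McDiarmid's inequality finishes the proof. ∎

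**Lemma B.2 (Adding lags).** Let $A\subseteq[h_k]$. If $z\in\{0,\dots,k-1\}$ is a sum of $n$ elements of $A\cup(-A)$, then $d_k(z)\le n\,d_k(A)$.

*Proof.* Label the window $1,\dots,k$, and take two of its points at distance $z$. We order the $n$ steps so that the path between them stays in the window. Suppose that the current position is $x$ and that steps $+a$ and $-a'$ both remain. Since $a+a'\le k-1$, either $x+a\le k$ or $x-a'\ge1$, and we take a feasible step. Once all remaining steps have the same sign, they move monotonically to the endpoint. Apply the triangle inequality along this path. ∎

**Lemma B.3 (Comparing benchmarks).** On $\mathcal F(k,\omega)$, we have $\Phi(i)\le2R(i,\omega)$ for all $i\le k$. For any sequence and any probability vector $w$ on $\{0,\dots,h_k\}$,
$$\Phi(k)\le2\Big(\sum_aw_ad_k(a)+\frac{\|w\|_2}{\sqrt B}\Big).$$

*Proof.* Let $A$ attain $R(i,\omega)$. Two intervals of $h_i+1$ integers cover $\{0,\dots,i-1\}$, so one of them contains at least half of $A$. Translate that part of $A$ so that its minimum is zero. The resulting set lies in $\{0,\dots,h_i\}$, and $d_i\le\omega\le2\max_A\omega$ on it. This proves the first claim.

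For the second, let $A=\{0\le a\le h_k:d_k(a)\le2\sum_{a'}w_{a'}d_k(a')\}$. Markov's inequality and the Cauchy–Schwarz inequality give $1/2\le\sum_{a\in A}w_a\le\sqrt{|A|}\,\|w\|_2$. ∎

**Lemma B.4 (A family of hard distributions).** For $\theta\in[0,v/2]$, let $H_\theta$ be the CDF with density $\gamma+\theta$ on $[0,1]$ and $\alpha-\theta$ on $(1,2]$. Then $\|H_\theta-H_{\theta'}\|=|\theta-\theta'|$ and $\mathrm{KL}(H_\theta\,\|\,H_0)\le\theta^2/v$. Moreover, for every $q\in[-\infty,\infty]$,
$$|H_0(q)-\gamma|+|H_\theta(q)-\gamma|\ge2\theta/3.$$

*Proof.* We have $H_\theta-H_0=\theta\min\{H_0/\gamma,(1-H_0)/\alpha\}$, which gives the first claim. The $\chi^2$ divergence equals $\theta^2/\gamma+\theta^2/\alpha=\theta^2/v$, and it bounds the KL divergence. Let $e_0$ and $e_1$ be the two errors in the last claim. Since $\min\{\alpha,\gamma\}\ge v$,
$$e_0+e_1\ge H_\theta(q)-H_0(q)\ge\theta(1-e_0/v)\ge\theta-e_0/2.$$
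Rearranging gives the result. ∎

## References

- Alon, N. and Pham, H. T. (2025). Random Cayley graphs and random sumsets. arXiv:2509.02561.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* 33.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.
- Christie, L. G. and Aston, J. A. D. (2024). Symmetry: a general structure in nonparametric regression. arXiv:2404.12943.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
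- Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14.
- Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.
- Halkiewicz, S. M. S. (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.
- Han, E., Huang, C. and Wang, K. (2024). Distribution-free predictive inference under unknown temporal drift. arXiv:2406.06516.
- Harchaoui, Z., Juditsky, A., Nemirovski, A. and Ostrovsky, D. (2015). Adaptive recovery of signals by convex optimization. *COLT*.
- Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.
- Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. *Appl. Comput. Harmon. Anal.* 27.
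- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Liang, J., Ren, Z. and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.
- Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*.
- Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
- Szemerédi, E. and Vu, V. (2006). Long arithmetic progressions in sumsets: thresholds and bounds. *J. Amer. Math. Soc.* 19.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
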